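\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hth}{\widehat{\theta}_T}
\newcommand{\hrh}{\widehat{\rho}_T}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tp}[1]{{}^{t}\!#1}
\newcommand{\law}{\overset{law}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\textbf{A short proof of asymptotic normality for the least squares estimators of a partially observed Ornstein-Uhlenbeck process with long-memory noise}}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: Let $X$ be an Ornstein-Uhlenbeck process with parameter $\theta$, whose noise is a hidden fractional Ornstein-Uhlenbeck process with parameter $\rho$ and Hurst index $H$. El Onsy, Es-Sebaiy and Viens showed that the least squares estimator $(\hth,\hrh)$ converges almost surely for $H\in(\frac12,1)$, and is asymptotically normal for $H\in(\frac12,\frac34)$. We give a short proof. Up to a negligible error, the estimator is a rational function of two empirical second moments, and each linear combination of these moments is a weighted sum of independent chi-square variables. One elementary inequality bounds both the error and the weights. No multiple stochastic integral, limit theorem on Wiener chaos or ergodic theorem is used. The proof also covers $H=\frac12$ and $\theta=\rho$, and it corrects two constants in the original formula for the asymptotic covariance.

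\section{Introduction}

\subsection{Context and background}

Least squares estimation of the drift of a fractional Ornstein-Uhlenbeck process was introduced by Hu and Nualart \cite{HN}. El Onsy, Es-Sebaiy and Viens \cite{EEV} extended it to the system
\begin{equation}\label{model}
dX_t=-\theta X_t\,dt+dV_t,\qquad dV_t=-\rho V_t\,dt+dB_t,\qquad X_0=V_0=0,
\end{equation}
where $B$ is a fractional Brownian motion (fBm) of index $H$, the parameters $\theta,\rho>0$ are unknown, and only $X$ is observed. With $\Sigma_t=\int_0^tX_s\,ds$ and $\hV_t=X_t+\hth\Sigma_t$, their least squares estimators (LSEs) are
\begin{equation}\label{lse}
\hth=-\frac{\int_0^TX_t\,\delta X_t}{\int_0^TX_t^2\,dt},\qquad
\hrh=-\frac{\int_0^T\hV_t\,\delta\hV_t}{\int_0^T\hV_t^2\,dt},
\end{equation}
where $\delta$ indicates Skorohod integration. For $\theta\ne\rho$ and $H\in(\frac12,1)$, they prove that this pair has an explicit almost sure limit $(\theta^*,\rho^*)$. Their main result \cite[Theorem 8]{EEV} is that, when $H\in(\frac12,\frac34)$,
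\[
\sqrt T\,\big(\hth-\theta^*,\ \hrh-\rho^*\big)\law\mathcal N(0,\tp P\,\Gamma P)
\]
for explicit matrices $P$ and $\Gamma$. Bercu, Pro\"{\i}a and Savy \cite{BPS} had treated the Brownian case with martingales.

The proof in \cite{EEV} is the only one we know for $H>\frac12$. Following the algebra of \cite{BPS}, it expands the estimation errors into two double Wiener integrals and a number of remainders, which are estimated separately. Normality of the double integrals comes from the criterion of Nualart and Ortiz-Latorre \cite{NO}, together with estimates from \cite{HN}. Their covariance is the limit of fourfold singular integrals.

The closest related work concerns moment estimators. Nourdin, Nualart and Zintout \cite{NNZ} prove a central limit theorem for averages of fractional Volterra processes by Wiener chaos methods. They apply it to the second-order equation which $\Sigma$ solves, and compute the covariance by Fourier transform. The limits in Lemmas \ref{moments} and \ref{limits} below are therefore essentially known, though we prove them in full. Es-Sebaiy and Viens \cite{EV} study moment estimators for (\ref{model}) at a fixed time step, using fourth moment bounds. These results do not cover $\hrh$, whose numerator has an anticipating integrand.

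Several of our ingredients are borrowed. Equation (\ref{side}) is used in \cite{BPS,EEV}. The comparison with a stationary process, and the link between the one-parameter LSE and an empirical second moment, are in \cite{HN}. Proving normality of a Gaussian quadratic form by showing that its eigenvalues are small is classical; see \cite{GS}, and \cite{CSXZ} for a recent use in fractional models. What we add is the reduction of the pair (\ref{lse}) to two moments, and the observation that one bound justifies this reduction and also proves the limit theorems.

\subsection{Summary of results and heuristics}

\begin{itemize}
\item Section 2 lists the facts we quote about fBm and the Skorohod integral. It also contains the inequality (\ref{key}), which says that on $[0,T]$ the variance of a Wiener integral against fBm is at most $2HT^{2H-1}$ times its Brownian value.

\item Section 3 proves the results of \cite{EEV} on (\ref{lse}), which are Theorems \ref{consistency} and \ref{main} here.
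\begin{itemize}
\item The quadratic forms $\int_0^TX_t^2dt$ and $\int_0^T\Sigma_t^2dt$ have eigenvalues $O(T^{2H-1})$.
\item The deterministic Skorohod corrections need not be computed, because they are fixed by the fact that a Skorohod integral has mean zero. There is a single anticipating correction, and it is again $O(T^{2H-1})$.
\item The quantity $T^{2H-1}$ is $o(T)$ for $H<1$, which gives almost sure convergence. It is $o(\sqrt T)$ for $H<\frac34$, which gives normality.
\end{itemize}
The second column of our matrix $P$ differs from the one printed in \cite{EEV}, which contains computational slips; see Remark \ref{slips}.

\item Section 4 shows that the same two moments give the asymptotics of the estimator in \cite{EEV} based on discrete observations of $X$ alone. The Appendix evaluates all the constants from one classical integral.
\end{itemize}

\section{Preliminaries}

Let $H\in[\frac12,1)$. We may assume that $B$ is indexed by $\R$. For $\varphi,\psi\in L^1(\R)\cap L^2(\R)$, the Wiener integrals $B(\varphi)=\int\varphi\,dB$ and $B(\psi)$ satisfy (see \cite{PT})
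\begin{equation}\label{spectral}
E[B(\varphi)B(\psi)]=c_H\int_\R\mathcal F\varphi(x)\,\overline{\mathcal F\psi(x)}\,|x|^{1-2H}dx,
\qquad c_H=\frac{H\Gamma(2H)\sin\pi H}{\pi},
\end{equation}
where $\mathcal F\varphi(x)=\int e^{ixs}\varphi(s)ds$. This covariance also equals $H(2H-1)\iint\varphi(s)\psi(t)|t-s|^{2H-2}dsdt$ if $H>\frac12$, and $\int\varphi\psi$ if $H=\frac12$.

Fix $T>0$. Let $\HH$ be the completion of $L^2[0,T]$ for this inner product, and let $\|\cdot\|_2$ be the norm of $L^2[0,T]$. Then
\begin{equation}\label{key}
\|\varphi\|_\HH^2\le 2H\,T^{2H-1}\|\varphi\|_2^2 .
\end{equation}
This is an equality for $H=\frac12$. For $H>\frac12$ it follows from $2|\varphi(s)\varphi(t)|\le\varphi(s)^2+\varphi(t)^2$ and $(2H-1)\int_0^T|t-s|^{2H-2}dt\le2T^{2H-1}$.

Let $D$ be the Malliavin derivative, with domain $\mathbb D^{1,2}$. It is closed, obeys the chain rule, and satisfies $DB(\varphi)=\varphi$. Its adjoint is the Skorohod integral $\delta$, of which we use three properties \cite[Section 1.3]{N}. First, $E\delta(u)=0$. Second, if $u\in L^2(\Omega;\HH)$ is linear in $B$ (that is, in the first chaos), then $u\in\mathrm{Dom}\,\delta$ and $E\delta(u)^2\le2E\|u\|_\HH^2$. Third, if $F\in\mathbb D^{1,2}$ and $u\in\mathrm{Dom}\,\delta$, then $Fu\in\mathrm{Dom}\,\delta$ and
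\begin{equation}\label{product}
\delta(Fu)=F\delta(u)-\langle DF,u\rangle_\HH,
\end{equation}
provided that $\|Fu\|_\HH$ and the right-hand side are square integrable.

We write $\int_0^Tu\,dY$ for the limit in probability of the sums $\sum_iu_{t_i}(Y_{t_{i+1}}-Y_{t_i})$, $t_i=iT/n$, when it exists.

\begin{lemma}\label{centering}
Let $u_t=B(\varphi_t)$, where $t\mapsto\varphi_t\in\HH$ is continuous. If $\int_0^Tu\,dB$ exists, then $\delta(u)-\int_0^Tu\,dB$ is deterministic.
\end{lemma}

\begin{proof}
Let $u^n=\sum_iu_{t_i}1_{(t_i,t_{i+1}]}$. By (\ref{product}), $\delta(u^n)$ differs from the $n$th Riemann sum by a constant. By (\ref{key}), $E\delta(u^n-u)^2\le2E\|u^n-u\|_\HH^2\to0$. A limit in probability of constants is constant.
\end{proof}

\section{Asymptotic behavior of LSEs}

In this section $H\in[\frac12,1)$ and $\theta,\rho>0$ are arbitrary. Vectors are rows, and $c,C$ are positive constants depending only on $H,\theta,\rho$. Put $a=\theta+\rho$ and $b=\theta\rho$. Since $V=X+\theta\Sigma$, the system (\ref{model}) gives
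\begin{equation}\label{side}
dX_t=-(aX_t+b\Sigma_t)\,dt+dB_t .
\end{equation}
Accordingly, as in \cite{EEV}, the integrals in (\ref{lse}) are defined by
\begin{equation}\label{defint}
\int_0^Tu\,\delta X=\delta(u)-\int_0^Tu_t(aX_t+b\Sigma_t)\,dt,\qquad
\int_0^Tu\,\delta\hV=\int_0^Tu\,\delta X+\hth\int_0^Tu_tX_t\,dt .
\end{equation}

Write $Y^0=\Sigma$ and $Y^1=X$. Solving (\ref{model}) by variation of constants, we get for $j=0,1$
\[
Y^j_t=B(k^j_t),\qquad k^j_t(s)=g^{(j)}(t-s)1_{[0,t]}(s),\qquad g(t)=\int_0^te^{-\theta(t-s)-\rho s}ds .
\]
Define $K_j:L^2[0,T]\to\HH$ by $K_j\varphi=\int_0^T\varphi(t)k_t^j\,dt$. This is a convolution with a kernel which is integrable on the half-line, so $\|K_j\varphi\|_2\le C\|\varphi\|_2$. By (\ref{key}),
\begin{equation}\label{K}
\|K_j\varphi\|_\HH\le C\,T^{H-1/2}\|\varphi\|_2 .
\end{equation}

The two moments we work with are
\[
S_T=\int_0^TX_t^2\,dt,\qquad U_T=\int_0^T\Sigma_t^2\,dt,\qquad m_T=\frac1T(S_T,U_T).
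\]
To describe their limits, let $f(x)=c_H|x|^{1-2H}/\big((x^2+\theta^2)(x^2+\rho^2)\big)$ and
\begin{equation}\label{etaLambda}
\eta=(\eta^X,\eta^\Sigma)=\int_\R(x^2,1)f(x)\,dx,\qquad
\Lambda=4\pi\int_\R\begin{pmatrix}x^4&x^2\\x^2&1\end{pmatrix}f(x)^2dx .
\end{equation}
The matrix $\Lambda$ is finite when $H<\frac34$. The closed form of $\eta$ is given in (\ref{eta}).

\begin{lemma}\label{moments}
We have $\sup_tE(X_t^2+\Sigma_t^2)<\infty$. As $T\to\infty$, $(X_T^2+\Sigma_T^2)/T\to0$ almost surely and $Em_T=\eta+O(1/T)$. If $H<\frac34$, the covariance matrix of $\sqrt T\,m_T$ tends to $\Lambda$.
\end{lemma}

\begin{proof}
Let $Z_t^j=\int_{-\infty}^tg^{(j)}(t-s)\,dB_s$. The identity $g(t+r)=e^{-\theta t}g(r)+g(t)e^{-\rho r}$ and its derivative in $r$ show that $Z^j_t-Y^j_t$ is a linear combination of $e^{-\theta t}$ and $g(t)$ with Gaussian coefficients. Hence $Z^j$ can be taken continuous on $[0,\infty)$, with $|Z_t^j-Y_t^j|\le\zeta e^{-ct}$ for a variable $\zeta$ having all moments.

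The integrand of $Z_t^j$ has Fourier transform $e^{ixt}(ix)^j/((\theta+ix)(\rho+ix))$. By (\ref{spectral}), the Gaussian process $(Z^0,Z^1)$ is stationary, with
\[
r_{jl}(t):=E[Z^j_{s+t}Z^l_s]=\int_\R e^{ixt}(ix)^j(-ix)^lf(x)\,dx .
\]
It follows that $\int_0^T\big((Y^j_t)^2-(Z^j_t)^2\big)dt$ is bounded in $L^2(\Omega)$, and that it suffices to prove the lemma with $Z^j$ in place of $Y^j$.

The claims about means hold because $(r_{11}(0),r_{00}(0))=\eta$. The variables $\sup_{n\le t\le n+1}(Z_t^j)^2$ have a common law, which is integrable by Fernique's theorem, so they are $o(n)$ almost surely by the Borel-Cantelli lemma. Finally, $\mathrm{Cov}((Z_t^j)^2,(Z_s^l)^2)=2r_{jl}(t-s)^2$. For $H<\frac34$, monotone convergence and Plancherel's theorem give
\[
\frac1T\mathrm{Cov}\Big(\int_0^T(Z_t^j)^2dt,\int_0^T(Z_t^l)^2dt\Big)
=2\int_{-T}^T\Big(1-\frac{|t|}T\Big)r_{jl}(t)^2dt\longrightarrow4\pi\int_\R x^{2j+2l}f(x)^2dx .\qedhere
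\]
\end{proof}

\begin{lemma}\label{limits}
\emph{(i)} $m_T\to\eta$ almost surely as $T\to\infty$.

\emph{(ii)} If $H<\frac34$, then $\sqrt T(m_T-\eta)\law\mathcal N(0,\Lambda)$.

\emph{(iii)} For each $T>0$, the variable $1/S_T$ has moments of all orders.
\end{lemma}

\begin{proof}
Fix $\alpha,\beta\in\R$. We have $(K_j^*h)(t)=\langle k_t^j,h\rangle_\HH$ and $\int_0^T\|k_t^j\|_\HH^2dt<\infty$. So the self-adjoint operator $\alpha K_1K_1^*+\beta K_0K_0^*$ on $\HH$ is of trace class. Let $(e_n)$ be an orthonormal basis of eigenvectors, with eigenvalues $\mu_n$. The variables $\xi_n=B(e_n)$ are independent and standard normal, and $Y^j=\sum_n\xi_nK_j^*e_n$ in $L^2(\Omega\times[0,T])$. Together with (\ref{K}), this gives
\begin{equation}\label{diag}
\alpha S_T+\beta U_T=\sum_n\mu_n\xi_n^2,\qquad\sup_n|\mu_n|\le C(|\alpha|+|\beta|)\,T^{2H-1}.
\end{equation}

(i) Take $(\alpha,\beta)=(1,0)$. Then $\mu_n\ge0$ and
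\[
\mathrm{Var}\,S_T=2\sum_n\mu_n^2\le2\big(\sup_n\mu_n\big)ES_T\le CT^{2H}.
\]
Along $T_k=k^{1/(1-H)}$ we get $\mathrm{Var}(S_{T_k}/T_k)\le Ck^{-2}$, so $S_{T_k}/T_k\to\eta^X$ almost surely. Since $S_T$ is nondecreasing and $T_{k+1}/T_k\to1$, we have $S_T/T\to\eta^X$. The same argument applies to $U_T$.

(ii) Let $\nu_n=\mu_n/\sqrt T$. By (\ref{diag}), $\sup_n|\nu_n|=O(T^{2H-3/2})\to0$. By Lemma \ref{moments}, $2\sum_n\nu_n^2$ tends to $\sigma^2=(\alpha,\beta)\Lambda\,\tp{(\alpha,\beta)}$. The characteristic function of $\sqrt T(m_T-Em_T)$ at $(\alpha,\beta)$ is therefore
\[
\prod_n\frac{e^{-i\nu_n}}{\sqrt{1-2i\nu_n}}=\exp\Big(-\sum_n\nu_n^2+O\Big(\sum_n|\nu_n|^3\Big)\Big)\longrightarrow e^{-\sigma^2/2}.
\]
Since $\sqrt T(Em_T-\eta)\to0$, this proves (ii).

(iii) Take $(\alpha,\beta)=(1,0)$ again. If $\mu_n=\|K_1^*e_n\|_2^2$ were zero, then $\xi_n$ would be orthogonal to all $X_t$, $t\le T$. By (\ref{side}) it would be orthogonal to all $B_t$, $t\le T$, which is impossible. Hence all $\mu_n$ are positive, and for every $N$ the variable $S_T$ exceeds a positive multiple of $\xi_1^2+\dots+\xi_N^2$. The reciprocal of this sum is in $L^p$ when $N>2p$.
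\end{proof}

We now express the estimators through $m_T$. Write $A_T\approx A_T'$ if $A_T-A_T'\to0$ almost surely and, in case $H<\frac34$, also $\sqrt T(A_T-A_T')\to0$ in probability. If two such random vectors converge almost surely to a point near which a map $\Psi$ is $C^1$, then $\Psi(A_T)\approx\Psi(A_T')$, because $\Psi$ is locally Lipschitz. By Lemma \ref{moments}, each of $X_T^2/T$, $X_T\Sigma_T/T$ and $\Sigma_T^2/T$ is $\approx0$, and so are their means.

\begin{lemma}\label{reduction}
The Skorohod integrals in (\ref{lse}) exist, and $(\hth,\hrh)\approx\Phi(m_T)$, where
\[
\Phi(y,z)=\left(\frac{a\eta^X}{y},\ \frac{a\eta^X\,y\,(y-\eta^X+b\eta^\Sigma)}{y^3+(a\eta^X)^2z}\right).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: adapted integrands.} The process $X$ has the same quadratic variation as $B$. Summation by parts gives $\int_0^T\Sigma\,dX=X_T\Sigma_T-S_T$ and $\int_0^TX\,dX=\frac12X_T^2$, with an additional constant $-T/2$ in the latter if $H=\frac12$. By Lemma \ref{centering}, replacing $dX$ with $\delta X$ changes these integrals only by constants. We find the constants by taking expectations in (\ref{defint}), using $E\delta(u)=0$ and $\int_0^TX_t\Sigma_tdt=\frac12\Sigma_T^2$:
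\begin{align}
-\int_0^TX\,\delta X&=aES_T+\tfrac b2E\Sigma_T^2-\tfrac12\big(X_T^2-EX_T^2\big),\label{XX}\\
-\int_0^T\Sigma\,\delta X&=bEU_T+\tfrac a2E\Sigma_T^2+\big(S_T-ES_T\big)-\big(X_T\Sigma_T-E[X_T\Sigma_T]\big).\notag
\end{align}
Lemmas \ref{moments} and \ref{limits}(i) now yield
\begin{equation}\label{step1}
\hth\approx\frac{a\eta^X}{S_T/T}\longrightarrow a,\qquad
-\frac1T\int_0^T\Sigma\,\delta X\approx\frac{S_T}T-\eta^X+b\eta^\Sigma .
\end{equation}

\emph{Step 2: the anticipating term.} By (\ref{XX}), $\hth=(\lambda_T-\frac12X_T^2)/S_T$ with $\lambda_T$ deterministic. Also $DS_T=2K_1X$. Hence $\hth\in\mathbb D^{1,2}$ and
\[
D\hth=-\frac{X_Tk_T^1+2\hth K_1X}{S_T}.
\]
To justify this, apply the chain rule with $S_T+\varepsilon$ in the denominator and let $\varepsilon\to0$, using Lemma \ref{limits}(iii). The variables $\hth$, $\|D\hth\|_\HH$, $\|\Sigma\|_\HH$ and $\delta(\Sigma)$ have all moments. So (\ref{product}) applies, and
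\begin{equation}\label{pull}
\int_0^T\hth\Sigma\,\delta X=\hth\int_0^T\Sigma\,\delta X-R_T,\qquad R_T=\langle D\hth,\Sigma\rangle_\HH .
\end{equation}
We have $\|k_T^1\|_\HH^2=EX_T^2\le C$. The Cauchy-Schwarz inequality, (\ref{key}) and (\ref{K}) give
\[
|R_T|\le\frac C{S_T}\Big(|X_T|+|\hth|\,T^{H-1/2}\sqrt{S_T}\Big)T^{H-1/2}\sqrt{U_T}=O(T^{2H-1})\quad\text{almost surely},
\]
since $X_T=o(\sqrt T)$, $\hth\to a$ and $m_T\to\eta$. Thus $R_T/T\approx0$.

\emph{Step 3: conclusion.} The definition of $\hth$ says exactly that $\int_0^TX\,\delta\hV=0$. So only the part $\hth\Sigma$ of $\hV$ contributes to the numerator of $\hrh$. By (\ref{defint}) and (\ref{pull}),
\[
\hrh=\frac{-\hth\int_0^T\Sigma\,\delta X+R_T-\frac12\hth^{\,2}\Sigma_T^2}{S_T+\hth^{\,2}U_T+\hth\Sigma_T^2}.
\]
Divide the numerator and the denominator by $T$. Discard $R_T/T$ and $\Sigma_T^2/T$, which are $\approx0$, and substitute (\ref{step1}). The result is the second coordinate of $\Phi(m_T)$.
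\end{proof}

Both theorems now follow. Set $\eta^L=\eta^X+a^2\eta^\Sigma$.

\begin{theorem}\label{consistency}
Let $H\in[\frac12,1)$. Almost surely, as $T\to\infty$,
\[
\hth\longrightarrow\theta^*:=\theta+\rho,\qquad
\hrh\longrightarrow\rho^*:=\frac{\theta\rho(\theta+\rho)\eta^\Sigma}{\eta^L}.
\]
\end{theorem}

\begin{proof}
Since $\Phi(\eta)=(\theta^*,\rho^*)$, this follows from Lemmas \ref{limits}(i) and \ref{reduction}.
\end{proof}

\begin{theorem}\label{main}
Let $H\in[\frac12,\frac34)$ and $\kappa=a+ab\,\eta^\Sigma/\eta^X-3\rho^*$. As $T\to\infty$,
\[
\sqrt T\,\big(\hth-\theta^*,\ \hrh-\rho^*\big)\law\mathcal N(0,\tp J\Lambda J),\qquad
J=\begin{pmatrix}-a/\eta^X&\kappa/\eta^L\\0&-a^2\rho^*/\eta^L\end{pmatrix}.
\]
If $\theta\ne\rho$, the covariance equals $\tp P\,\Gamma P$, where $\Gamma$ is given in (\ref{Gamma}) and
\begin{equation}\label{P}
P=\begin{pmatrix}\dfrac{\theta}{(\rho-\theta)\eta^X}&\dfrac{c^\theta}{\eta^L}\\[10pt]
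\dfrac{\rho}{(\theta-\rho)\eta^X}&\dfrac{c^\rho}{\eta^L}\end{pmatrix},\qquad
c^\theta=\frac{\kappa\theta^2+a^2\rho^*}{\theta(\theta^2-\rho^2)},\qquad
c^\rho=\frac{\kappa\rho^2+a^2\rho^*}{\rho(\rho^2-\theta^2)}.
\end{equation}
\end{theorem}

\begin{proof}
At the point $\eta$ we have
\[
\nabla\Phi_1=\Big(-\frac a{\eta^X},\,0\Big),\qquad
\nabla\log\Phi_2=\Big(\frac1{\eta^X}+\frac1{b\eta^\Sigma}-\frac3{\eta^L},\ -\frac{a^2}{\eta^L}\Big),
\]
so $J=(\partial_i\Phi_j(\eta))_{i,j}$. The convergence follows from Lemmas \ref{limits}(ii) and \ref{reduction} by the delta method. For $\theta\neq\rho$, let
\begin{equation}\label{W}
W=\begin{pmatrix}\theta&\rho\\\theta\rho^2&\rho\theta^2\end{pmatrix},\qquad\text{so that}\qquad
W^{-1}=\frac1{\rho^2-\theta^2}\begin{pmatrix}-\theta&1/\theta\\\rho&-1/\rho\end{pmatrix}.
\end{equation}
Then $W^{-1}J=P$, and $\tp W\Lambda W=\Gamma$ by Lemma \ref{constants} in the Appendix.
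\end{proof}

\begin{remark}\label{slips}
The matrix $\Gamma$ and the first column of $P$ are those of \cite{EEV}. The formulas for $c^\theta$ and $c^\rho$ in the January 2015 version of that paper contain three slips. In its notation:
\begin{itemize}
\item $\lambda^\Sigma$ should be $b\eta^\Sigma-\eta^X$, which is half the printed value;
\item $\lambda^J$ should be $-2a\rho^*\eta^\Sigma$, which is $\rho^*$ times the printed value;
\item the term $-\rho^*(\theta^*)^2/(\rho\theta^2)$ comes from $\int_0^TV\delta B$, and belongs in $c^\rho$ only.
\end{itemize}
After these repairs $\lambda^\Sigma+\lambda^J=-(\kappa+\rho^*)\eta^X/a$, and the formulas reduce to (\ref{P}) because $2a\rho-\rho^2=a^2-\theta^2$. For an independent check, take $H=\frac12$, $\theta=1$, $\rho=2$. The off-diagonal covariance in Theorem \ref{main} is then $-84/121$, in agreement with \cite[Theorem 3.2]{BPS}. The uncorrected formulas give $60/121$.
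\end{remark}

\section{Discrete observation}

Suppose that $X$ is observed only at the times $t_i=i\Delta_n$, $0\le i\le n$, where $T_n=n\Delta_n\to\infty$. The estimator of \cite[Section 4.3]{EEV} equates $\eta=\eta(\theta,\rho)$ with
\[
q_n=\frac1n\sum_{i=0}^{n-1}\big(X_{t_i}^2,\ \widehat\Sigma_{t_i}^2\big),\qquad\widehat\Sigma_{t_i}=\Delta_n\sum_{l<i}X_{t_l}.
\]
By (\ref{side}), $X$ is unchanged when $\theta$ and $\rho$ are exchanged. We take them distinct and label them so that $\theta<\rho$.

On this region $(u,v)=(\theta^2+\rho^2,\theta^2\rho^2)$ is a smooth system of coordinates, in which $f(x)=c_H|x|^{1-2H}/(x^4+ux^2+v)$. By (\ref{etaLambda}), the Jacobian matrix of $(u,v)\mapsto\eta$ is
\[
-\int_\R\begin{pmatrix}x^4&x^2\\x^2&1\end{pmatrix}\frac{f(x)\,dx}{x^4+ux^2+v}.
\]
It is negative definite on the convex set $(0,\infty)^2$, so this map is injective and a local diffeomorphism. Hence $(\theta,\rho)\mapsto\eta$ has a smooth inverse $G$ on an open set. The estimator is $(\breve\theta_n,\breve\rho_n)=G(q_n)$, with an arbitrary fixed value when $q_n$ lies outside that set.

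\begin{theorem}
Let $0<\theta<\rho$ and $H\in[\frac12,1)$. If $n^{1+\alpha}\Delta_n^{H+1}\to0$ for some $\alpha>0$, then $(\breve\theta_n,\breve\rho_n)\to(\theta,\rho)$ almost surely. If $H<\frac34$ and $n^3\Delta_n^{2H+3}\to0$, then
\[
\sqrt{T_n}\,\big(\breve\theta_n-\theta,\ \breve\rho_n-\rho\big)\law\mathcal N(0,\tp J_G\Lambda J_G),\qquad J_G=(\partial_iG_j(\eta))_{i,j}.
\]
\end{theorem}

\begin{proof}
Under either hypothesis, $\Delta_n$ and $\varepsilon_n=T_n\Delta_n^H$ tend to $0$. Let $p\ge1$, let $n$ be large, and let $t\in[t_i,t_{i+1}]$. The Gaussian processes $X$ and $\Sigma$ are bounded in $L^p(\Omega)$, so (\ref{side}) gives $\|X_t-X_{t_i}\|_{L^p}\le C_p\Delta_n^H$. Integrating, $\|\Sigma_t-\widehat\Sigma_{t_i}\|_{L^p}\le C_p\varepsilon_n$. By the Cauchy-Schwarz inequality, $\|q_n-m_{T_n}\|_{L^p}\le C_p\varepsilon_n$.

In the first case $\varepsilon_n=o(n^{-\alpha})$, and the Borel-Cantelli lemma with $p>1/\alpha$ gives $q_n-m_{T_n}\to0$ almost surely. In the second case $\sqrt{T_n}\,\varepsilon_n\to0$. Both conclusions follow from Lemma \ref{limits} and the smoothness of $G$.
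\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

It remains to evaluate the integrals in (\ref{etaLambda}).

\begin{lemma}\label{constants}
Let $\theta\ne\rho$. Then
\begin{equation}\label{eta}
\eta^X=H\Gamma(2H)\frac{\rho^{2-2H}-\theta^{2-2H}}{\rho^2-\theta^2},\qquad
\eta^\Sigma=H\Gamma(2H)\frac{\theta^{-2H}-\rho^{-2H}}{\rho^2-\theta^2}.
\end{equation}
If $H<\frac34$ and $W$ is as in (\ref{W}), then $\tp W\Lambda W$ equals
\begin{equation}\label{Gamma}
\Gamma:=\eta_H\begin{pmatrix}\theta^{1-4H}&\ell\\\ell&\rho^{1-4H}\end{pmatrix},\qquad
\ell=\frac{2\theta\rho\,(\theta^{1-4H}-\rho^{1-4H})}{(4H-1)(\rho^2-\theta^2)},
\end{equation}
where
\[
\eta_H=(4H-1)H^2\Gamma(2H)^2\left(1+\frac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2H)\Gamma(2-2H)}\right).
\]
\end{lemma}

\begin{proof}
For $|\gamma|<1$ and $p,q>0$, Euler's integral and partial fractions give
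\[
\int_\R\frac{|x|^\gamma\,dx}{x^2+p^2}=\frac{\pi p^{\gamma-1}}{\cos(\pi\gamma/2)},\qquad
\int_\R\frac{|x|^\gamma\,dx}{(x^2+p^2)(x^2+q^2)}=\frac{\pi}{\cos(\pi\gamma/2)}\cdot\frac{p^{\gamma-1}-q^{\gamma-1}}{q^2-p^2}.
\]
For $p=q$ the last quotient is read as its limit $\frac{1-\gamma}2p^{\gamma-3}$.

Take $\gamma=1-2H$. The second formula gives $\eta^\Sigma$, and the first gives $\eta^X+\theta^2\eta^\Sigma=H\Gamma(2H)\rho^{-2H}$. This proves (\ref{eta}).

Next,
\[
f(x)\,(x^2,1)\,W=c_H|x|^{1-2H}\Big(\frac\theta{x^2+\theta^2},\ \frac\rho{x^2+\rho^2}\Big).
\]
So the entries of $\tp W\Lambda W$ are $4\pi c_H^2\,pq$ times the second integral, with $\gamma=2-4H$ and $p,q\in\{\theta,\rho\}$. This is (\ref{Gamma}) with the constant
\[
\frac{2\pi^2c_H^2(4H-1)}{-\cos2\pi H}=(4H-1)H^2\Gamma(2H)^2\Big(1-\frac1{\cos2\pi H}\Big).
\]
It equals $\eta_H$ by the reflection formula $\Gamma(1+z)\Gamma(1-z)=\pi z/\sin\pi z$, applied at $z=4H-2$ and $z=2H-1$.
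\end{proof}

\begin{thebibliography}{99}

\bibitem{BPS} B. Bercu, F. Pro\"{\i}a and N. Savy (2014). On Ornstein-Uhlenbeck driven by Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 85, 36--44. arXiv:1212.2800.

\bibitem{CSXZ} C. Cai, Y. Shang, W. Xiao and C. Zhang (2026). Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888.

\bibitem{EEV} B. El Onsy, K. Es-Sebaiy and F. G. Viens (2015). Parameter estimation for a partially observed Ornstein-Uhlenbeck process with long-memory noise. arXiv:1501.04972.

\bibitem{EV} K. Es-Sebaiy and F. G. Viens (2016). Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.

\bibitem{GS} U. Grenander and G. Szeg\H{o} (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem{HN} Y. Hu and D. Nualart (2010). Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80, 1030--1038. arXiv:0901.4925.

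\bibitem{NNZ} I. Nourdin, D. Nualart and R. Zintout (2015). Multivariate central limit theorems for averages of fractional Volterra processes and applications to parameter estimation. arXiv:1502.03369.

\bibitem{N} D. Nualart (2006). \emph{The Malliavin Calculus and Related Topics}, second edition. Springer.

\bibitem{NO} D. Nualart and S. Ortiz-Latorre (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118, 614--628.

\bibitem{PT} V. Pipiras and M. S. Taqqu (2000). Integration questions related to fractional Brownian motion. \emph{Probab. Theory Related Fields} 118, 251--291.

\end{thebibliography}

\end{document}
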